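\documentclass[a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ts}{\widetilde{s}}
\newcommand{\hl}{\widehat{\lambda}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\mini}{minimize}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Convex optimization with priority constraints without Slater's condition via a nonmonotone augmented Lagrangian method}
\author{Claude}
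\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex problems whose equality constraints have two priority levels and may be inconsistent. Yamakawa, Yamanaka, and Yamashita proved that the accumulation points of an augmented Lagrangian method with infeasibility control are hierarchically optimal, provided that the optimally shifted problem satisfies Slater's condition. That condition fails whenever an inequality constraint affects the optimal shift. We dispense with it by letting the observed movement of the shifts lower the penalty parameter. With no constraint qualification or error bound, the constraint violations converge to the hierarchically optimal shift. If the solution set is nonempty and bounded, a subsequence converges to a solution, and the lower limit of the objective values is the optimal value. Every accumulation point is optimal under Slater's condition, and also whenever the objective has a semialgebraic domain. In both cases, geometric parameters give R-linear error bounds without knowledge of any exponent. The general guarantee is sharp in two respects. No deterministic method that solves finitely weighted subproblems, even exactly, converges along the whole sequence on all compact problems. Moreover, for every nondecreasing penalty rule with safeguarded multipliers, there is a compact problem on which no accumulation point is optimal.
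\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{P0}
\mini_{x\in\R^n}\ f(x)\qquad \text{subject to}\quad A_1x-b_1=0,\quad A_2x-b_2=0, \tag{$\mathrm{P}_0$}
\end{equation}
where $f\colon\R^n\to\R\cup\{+\infty\}$ is convex, $A_i\in\R^{m_i\times n}$, and $b_i\in\R^{m_i}$. The constraints may be inconsistent on $\dom f$, and the first block has priority. Thus one minimizes the violation of the first block, then that of the second, and finally $f$. Requirements of this kind occur, for example, in model predictive control~\cite{VSJF}. A prioritized convex inequality $g(x)\le 0$ is modeled by a new variable $z$, the restriction $g(x)\le z$ in $\dom f$, and the prioritized equation $z=0$.

For a single level, the augmented Lagrangian method is known to solve the problem whose constraints are shifted by the smallest vector that restores feasibility. This was shown by Chiche and Gilbert~\cite{CG} for quadratic problems and by Dai and Zhang~\cite{DZ} for convex problems with multipliers. Andrews, Carpentier, and Taylor~\cite{ACT} removed the need for a constraint qualification. Safeguarded methods for convex problems without multipliers are studied in~\cite{DHM}.

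For two levels, Yamakawa, Yamanaka, and Yamashita~\cite{YYY} introduced the hierarchically optimal shift $s^*$ and approximated it by a weighted least-squares problem, called the infeasibility control problem. Their main result~\cite[Theorem~2]{YYY} shows that all accumulation points of the associated safeguarded method are optimal if the problem shifted by $s^*$ satisfies Slater's condition. Here this condition is restrictive. It forces $s^*$ to depend on $\dom f$ only through its affine hull (Remark~\ref{rem:slater}), so it already excludes the constraint $x=-1$ on $\dom f=[0,\infty)$. Trilevel convex problems have also been treated under error bound assumptions~\cite{SKM}. Andrews, Carpentier, and Sathya~\cite{ACS} state a convergence theorem without such assumptions for a method with two penalty sequences, but that statement needs an additional hypothesis (Remark~\ref{rem:consequences}).

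We determine what can be guaranteed when Slater's condition is dropped. Our contributions are the following.
\begin{itemize}
\item We add to the method of~\cite{YYY} a cap on the penalty parameter, computed from past shifts. With no constraint qualification, the violations converge to $s^*$. If the solution set is nonempty and bounded, then some accumulation point is optimal and $\liminf_k f(x^{(k)})$ is the optimal value (Theorem~\ref{thm:main}(a),(b)). Both subproblems may be solved inexactly.

\item For the same method, every accumulation point is optimal under the hypotheses of~\cite{YYY}, for continuous objectives with convex analytic constraints, and for arbitrary objectives with semialgebraic domain (Theorem~\ref{thm:main}(c)). The last class includes second-order cone and semidefinite constraints, however degenerate. Theorem~\ref{thm:rate} gives rates.

\item We prove that subsequences cannot be avoided in general, even with exact subproblem solutions (Theorem~\ref{thm:nolimit}). We also prove that no nondecreasing penalty rule with safeguarded multipliers, including the rule of~\cite{YYY}, achieves our general guarantee (Theorem~\ref{thm:monotone}).
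\end{itemize}

The difficulty is that the penalty must be small relative to the inverse squared error of the current shift, and this error is unknown. The same obstacle appears in regularization theory as Bakushinskii's veto~\cite{Bak}. We estimate the error by successive differences, as the quasi-optimality rule does~\cite{BR}, and correct the estimate so that it is valid infinitely often. The correction adapts Dekker's idea of ``true stages'' from computability theory~\cite{Dek}. Nonmonotone penalties were used by Birgin and Mart\'inez~\cite{BM} for another purpose, namely to cope with failures of the subproblem solver. Our negative results use a resisting oracle in the sense of~\cite{NY}. Finite-time hardness results for convex bilevel problems appear in~\cite{CXZ}, whereas ours concern convergence in the limit.

Section~2 studies the shifts and the optimal value function. Section~3 presents the method and proves its convergence. Section~4 contains the negative results, and Section~5 concludes.

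\subsection*{Notation}
Let $m=m_1+m_2$, and let $A\in\R^{m\times n}$ and $b\in\R^m$ be obtained by stacking the two blocks. Vectors $s\in\R^m$ are split accordingly as $(s_1,s_2)$. Norms and distances are Euclidean. The symbols $\cl$, $\ri$, and $\aff$ stand for closure, relative interior, and affine hull, and $\delta_C$ is the indicator function of $C$. A feasible point is $\varepsilon$-optimal if its objective value exceeds the infimum by at most $\varepsilon$. A set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities.

\section{Shifts for priority constraints without constraint qualifications}
We first state the assumptions and study the optimal value as a function of the shift. We then examine the shifts produced by the infeasibility control problem.

\subsection{Hierarchically optimal shift and the optimal value function}
Define the set of feasible shifts, the optimal value function, and the negative dual function by
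\[
\cS\coloneqq b-A(\dom f),\qquad
\omega(s)\coloneqq\inf\{f(x)\colon Ax-b+s=0\},\qquad
\theta(\mu)\coloneqq-\inf_x\{f(x)+\mu^\top(Ax-b)\}.
\]
The following two assumptions are in force throughout Sections~2 and~3.

\begin{assumption}\label{as:f}
The function $f$ is closed, proper, and convex, and $\dom\theta\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{as:s}
There is $s^*\in\cS$ such that every $s\in\cl\cS$ satisfies $\|s_1^*\|\le\|s_1\|$, and also $\|s_2^*\|\le\|s_2\|$ if $s_1=s_1^*$.
\end{assumption}

For $\mu\in\dom\theta$ we have
\begin{equation}\label{eq:minorant}
f(x)\ge\mu^\top(b-Ax)-\theta(\mu)\qquad\forall x\in\R^n.
\end{equation}
Hence $\omega$ is a proper convex function with domain $\cS$. The vector $s^*$ is the \emph{hierarchically optimal shift} of~\cite{YYY}, and the problem to be solved is
\begin{equation}\label{Ps}
\mini_{x\in\dom f}\ f(x)\qquad\text{subject to}\quad Ax-b+s^*=0. \tag{$\mathrm{P}_{s^*}$}
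\end{equation}
We write $X$ for its feasible set, $f^*=\omega(s^*)\in\R$ for its optimal value, and $X^*$ for its solution set. The elements of $X^*$ are the \emph{hierarchically optimal solutions}. \emph{Slater's condition} means that $X\cap\ri(\dom f)\neq\emptyset$, which is equivalent to $s^*\in\ri\cS$ by~\cite[Theorem~6.6]{Roc}.

\begin{remark}
The hypotheses of~\cite[Theorem~2]{YYY} imply Assumption~\ref{as:f}, by~\cite[Lemma~5]{YYY}. They imply Assumption~\ref{as:s} because they include the existence of $s^*$ and the closedness of $\cS$. We do not assume Slater's condition, the closedness of $\cS$, or the solvability of the shifted problems. Both of our assumptions hold for every closed proper convex $f$ with compact domain, and then $X^*$ is nonempty and bounded.
\end{remark}

We call $\omega$ \emph{upper stable} if $\limsup_k\omega(s^{(k)})\le f^*$ for every sequence $\{s^{(k)}\}\subset\cS$ converging to $s^*$. The next proposition collects classical sufficient conditions. Case~(c) belongs to the stability theory of~\cite{BGKKT}, and we prove it for completeness.

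\begin{proposition}\label{pr:usc}
The function $\omega$ is upper stable in each of the following cases:
\begin{itemize}
\item[(a)] Slater's condition holds.
\item[(b)] The set $\cS$ is polyhedral.
\item[(c)] The function $f$ is continuous relative to $\dom f$, and $\dom f=\{x\colon g_j(x)\le0,\ j=1,\dots,p\}$ with convex real-analytic functions $g_j\colon\R^n\to\R$.
\end{itemize}
\end{proposition}

\begin{proof}
A convex function is continuous relative to the relative interior of its domain, and upper semicontinuous relative to every polyhedral subset of its domain~\cite[Theorems~10.1, 10.2, and~20.5]{Roc}. This proves (a) and (b).

For (c), fix $\bar x\in\ri X$, and put $L=\aff X-\bar x\subset\ker A$ and $J=\{j\colon g_j(\bar x)=0\}$. For $j\in J$, the convex function $g_j$ attains its maximum over $X$ at a relative interior point, so it vanishes on $X$. By analyticity, it vanishes on $\bar x+L$. A finite convex function that is constant on a line is constant on every parallel line~\cite[Corollary~8.6.1]{Roc}. Hence $g_j$ is invariant under translations by $L$.

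Let $s^{(k)}=b-Ax^{(k)}\to s^*$ with $x^{(k)}\in\dom f$, and let $v^{(k)}$ be the projection of $x^{(k)}-\bar x$ onto $L^\perp$. Then $Av^{(k)}=s^*-s^{(k)}\to0$, and $g_j(\bar x+v^{(k)})\le0$ for $j\in J$. Take any $\varepsilon>0$ so small that all $g_j$ with $j\notin J$ are negative on the closed $\varepsilon$-ball around $\bar x$. Suppose that $\|v^{(k)}\|\ge\varepsilon$ infinitely often. The corresponding points $\bar x+\varepsilon v^{(k)}/\|v^{(k)}\|$ lie in $\dom f$ and accumulate at a point $\bar x+v\in\dom f$ with $Av=0$ and $0\ne v\in L^\perp$. Then $\bar x+v\in X$, so $v\in L$, which is a contradiction.

Therefore $v^{(k)}\to0$, and $\bar x+v^{(k)}\in\dom f$ for large $k$. It follows that $\limsup_k\omega(s^{(k)})\le\lim_kf(\bar x+v^{(k)})=f(\bar x)$. Since $\ri X$ is dense in $X$, the infimum of $f(\bar x)$ over $\bar x\in\ri X$ is $f^*$.
\end{proof}

\subsection{Inexact shifts from the infeasibility control problem}
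The infeasibility control problem of~\cite{YYY} depends only on the ratio $\eta>0$ of its two weights, so we write it as
\begin{equation}\label{Reta}
\mini_{s\in\cS}\ Q_\eta(s)\coloneqq\eta\|s_1\|^2+\|s_2\|^2. \tag{$\mathrm{R}_\eta$}
\end{equation}
Let $\bar s(\eta)$ be the unique minimizer of $Q_\eta$ over $\cl\cS$, and put $\bar e(\eta)\coloneqq\|\bar s(\eta)-s^*\|$. The usual argument for Tikhonov regularization gives the following form of~\cite[Theorem~1]{YYY}.

\begin{theorem}\label{thm:shift}
We have $\bar e(\eta)\to0$ as $\eta\to\infty$. If $\eta\ge1$ and $\xi\ge0$, every $\xi^2$-optimal solution $\ts$ of~\eqref{Reta} satisfies $\|\ts-\bar s(\eta)\|\le\xi$.
\end{theorem}

\begin{proof}
Expanding the quadratic $Q_\eta$ at $\bar s(\eta)$ and using the first-order optimality condition gives
\begin{equation}\label{eq:strong}
Q_\eta(s-\bar s(\eta))\le Q_\eta(s)-Q_\eta(\bar s(\eta))\qquad\forall s\in\cl\cS.
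\end{equation}
The choice $s=\ts$ proves the second assertion. The choice $s=s^*$, together with $\|s_1^*\|\le\|\bar s_1(\eta)\|$, yields
\begin{equation}\label{eq:path}
\eta\|\bar s_1(\eta)-s_1^*\|^2+\|\bar s_2(\eta)-s_2^*\|^2\le\|s_2^*\|^2-\|\bar s_2(\eta)\|^2.
\end{equation}
Thus $\bar s(\eta)$ stays bounded as $\eta\to\infty$, and each accumulation point $\widehat s\in\cl\cS$ has $\widehat s_1=s_1^*$. Assumption~\ref{as:s} gives $\|\widehat s_2\|\ge\|s_2^*\|$, and then~\eqref{eq:path} gives $\widehat s_2=s_2^*$.
\end{proof}

We say that the path $\bar s$ \emph{has order} $\alpha\in(0,\infty)$ if $\eta^\alpha\bar e(\eta)$ has a finite positive limit as $\eta\to\infty$. It has order $\infty$ if $\bar e(\eta)=0$ for all large $\eta$.

\begin{proposition}\label{pr:order}
If $\dom f$ is semialgebraic, then $\bar s$ has some order $\alpha\in(0,\infty]$. If Slater's condition holds or $\cS$ is polyhedral, then $\bar s$ has some order $\alpha\in[1,\infty]$.
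\end{proposition}

\begin{proof}
If $\dom f$ is semialgebraic, then so are $\cl\cS$ and the graphs of $\bar s$ and $\bar e$, by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line is either eventually zero or asymptotic to $C\eta^r$ with $C\neq0$ and $r\in\mathbb{Q}$; see~\cite{DM}. Theorem~\ref{thm:shift} forces $r<0$, which proves the first assertion.

Under Slater's condition, $\bar s(\eta)\to s^*\in\ri\cS$, so $\bar s(\eta)\in\ri E$ for all large $\eta$ with $E=\cS$. If $\cS$ is polyhedral, the sets $\{\eta\colon\bar s(\eta)\in\ri E\}$, indexed by the finitely many faces $E$ of $\cS$, are semialgebraic and cover $(0,\infty)$. Hence one of them contains a half-line. In both cases, $\bar s(\eta)$ minimizes $Q_\eta$ over a fixed affine set $\aff E$ for all large $\eta$. By Cramer's rule, $\bar s(\eta)-s^*$ is then a rational function of $\eta$. It tends to zero, so its order is a positive integer or $\infty$.
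\end{proof}

\begin{remark}\label{rem:slater}
The proof shows that, under Slater's condition, $s^*$ is the limit of the minimizers of $Q_\eta$ over $b-A(\aff\dom f)$. In that case, replacing $\dom f$ by its affine hull does not change $s^*$.
\end{remark}

\section{Nonmonotone augmented Lagrangian method and its global convergence}
At iteration $k$, the method computes a shift $\ts^{(k)}$ and approximately minimizes
\[
\cF_k(x)\coloneqq f(x)+(\hl^{(k)})^\top(Ax-b+\ts^{(k)})+\frac{\rho_k}{2}\|Ax-b+\ts^{(k)}\|^2.
\]
The new ingredient is Step~2 of Algorithm~\ref{alg}. Each iteration $l$ creates a ball of radius $d_l^{2/3}$ around the current shift, where $d_l$ measures the latest movement of the shifts. Whenever a later shift leaves this ball, the center $z^{(l)}$ is moved to that shift, and the penalty is limited to $c/d_l$ for that iteration.

\begin{algorithm}[htb]
\caption{(Augmented Lagrangian method with a nonmonotone penalty cap)}\label{alg}
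\begin{algorithmic}[1]
\State Take $\tau\in(0,1)$, $\gamma>1$, $c\in(0,\infty]$, a nonempty compact set $\Gamma\subset\R^m$, and positive sequences $\eta_k\to\infty$, $\xi_k\to0$, and $\varepsilon_k\to0$. Take $\hl^{(0)}\in\R^m$, $u_0>0$, and $\pi_0>0$. Put $\ts^{(-1)}=0$ and $\xi_{-1}=0$.
\For{$k=0,1,2,\dots$}
\State Find a $\xi_k^2$-optimal solution $\ts^{(k)}\in\cS$ of $(\mathrm{R}_{\eta_k})$. \Comment{Step 1}
\State Compute the following quantities, and then set $z^{(l)}\gets\ts^{(k)}$ for all $l\in J_k$: \Comment{Step 2}
\begin{align*}
d_k&\coloneqq\|\ts^{(k)}-\ts^{(k-1)}\|+\xi_k+\xi_{k-1},&
J_k&\coloneqq\{k\}\cup\{0\le l<k\colon\|\ts^{(k)}-z^{(l)}\|>d_l^{2/3}\},\\
\Delta_k&\coloneqq\max\{d_l\colon l\in J_k\},&
\rho_k&\coloneqq\min\{\pi_k,\,c/\Delta_k\}.
\end{align*}
\State Find an $\varepsilon_k$-optimal solution $x^{(k+1)}$ of $\min\{\cF_k(x)\colon x\in\dom f\}$. \Comment{Step 3}
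\State Put $r^{(k)}\coloneqq Ax^{(k+1)}-b+\ts^{(k)}$ and $u_{k+1}\coloneqq\|r_1^{(k)}\|+\|r_2^{(k)}\|$. \Comment{Step 4}
\State Let $\hl^{(k+1)}$ be a projection of $\hl^{(k)}+\rho_kr^{(k)}$ onto $\Gamma$.
\State Choose $\pi_{k+1}\ge\pi_k$, with $\pi_{k+1}\ge\gamma\pi_k$ if $u_{k+1}>\tau u_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:special}
The algorithm is well defined, because~\eqref{eq:minorant} bounds $\cF_k$ from below by a strongly convex quadratic function of $Ax$. Step~2 costs $O(km)$ arithmetic operations and solves no additional subproblem. The method of~\cite{YYY} is the special case with $c=\infty$, exact solutions in Step~1, a product set $\Gamma$, and the smallest admissible $\pi_{k+1}$.
\end{remark}

In the analysis we use
\[
e_k\coloneqq\|\ts^{(k)}-s^*\|,\qquad v_k\coloneqq\|r^{(k)}\|,\qquad\Lambda\coloneqq\sup_k\|\hl^{(k)}\|<\infty.
\]
Theorem~\ref{thm:shift} gives $e_k\le\bar e(\eta_k)+\xi_k$ for large $k$. Hence $e_k\to0$ and $d_k\to0$. The first lemma shows that the computable number $\Delta_k^{2/3}$ bounds the unknown error $e_k$ infinitely often, however slowly the shifts converge.

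\begin{lemma}\label{lem:true}
Each index $l$ belongs to only finitely many sets $J_k$, and $\Delta_k\to0$. Let $k(l)\coloneqq\max\{k\colon l\in J_k\}$ and $\cK\coloneqq\{k(l)\colon l\ge0\}$. Then $\cK$ is infinite, and
\begin{equation}\label{eq:true}
e_k\le\Delta_k^{2/3}\qquad\forall k\in\cK.
\end{equation}
\end{lemma}

\begin{proof}
Fix $l$. Since $d_l>0$ and the shifts converge, there is $N\ge l$ such that $\|\ts^{(k)}-\ts^{(k')}\|\le d_l^{2/3}$ for all $k,k'\ge N$. If $z^{(l)}$ is set at some iteration $k\ge N$, it is never moved again. This proves the first assertion. For any $\varepsilon>0$, only finitely many $l$ have $d_l>\varepsilon$, and together they belong to only finitely many sets $J_k$. Hence $\Delta_k\to0$.

The set $\cK$ is infinite because $k(l)\ge l$. For $k>k(l)$, we have $z^{(l)}=\ts^{(k(l))}$ and $l\notin J_k$, so $\|\ts^{(k)}-\ts^{(k(l))}\|\le d_l^{2/3}$. Letting $k\to\infty$ gives $e_{k(l)}\le d_l^{2/3}\le\Delta_{k(l)}^{2/3}$.
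\end{proof}

If the path has an order, the error is controlled at every iteration.

\begin{lemma}\label{lem:order}
Suppose that $\bar s$ has an order $\alpha\in(0,\infty]$ and that $\liminf_k\eta_k/\eta_{k-1}>1$. Then $\bar e(\eta_k)+\xi_k=O(d_k)$, and in particular $e_k=O(d_k)$.
\end{lemma}

\begin{proof}
We have $\xi_k\le d_k$, which suffices if $\alpha=\infty$. If $\alpha<\infty$, then
\[
\liminf_{k\to\infty}\frac{\bar e(\eta_{k-1})}{\bar e(\eta_k)}=\liminf_{k\to\infty}\Big(\frac{\eta_k}{\eta_{k-1}}\Big)^{\alpha}>1.
\]
By Theorem~\ref{thm:shift}, there is therefore $C>0$ such that, for large $k$,
\[
d_k\ge\|\bar s(\eta_k)-\bar s(\eta_{k-1})\|\ge\bar e(\eta_{k-1})-\bar e(\eta_k)\ge C\,\bar e(\eta_k).\qedhere
\]
\end{proof}

Next we estimate the outcome of Step~3. Fix $\mu\in\dom\theta$, and put
\[
G\coloneqq f^*+\theta(\mu)-\mu^\top s^*,\qquad M\coloneqq\Lambda+\|\mu\|.
\]
By~\eqref{eq:minorant}, $G\ge0$. Equality holds exactly when $\mu\in\partial\omega(s^*)$, that is, when $\mu$ is a Lagrange multiplier of~\eqref{Ps}.

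\begin{lemma}\label{lem:est}
For all $k$, we have $\|Ax^{(k+1)}-b+s^*\|\le v_k+e_k$ and
\begin{align}
f(x^{(k+1)})&\le\omega(\ts^{(k)})+\Lambda v_k+\varepsilon_k,\label{eq:up1}\\
f(x^{(k+1)})+\frac{\rho_k}{2}v_k^2&\le f^*+\Lambda(v_k+e_k)+\frac{\rho_k}{2}e_k^2+\varepsilon_k,\label{eq:up2}\\
f(x^{(k+1)})&\ge f^*-G-\|\mu\|(v_k+e_k),\label{eq:low}\\
v_k&\le e_k+\frac{2M}{\rho_k}+\sqrt{\frac{2(G+\varepsilon_k)}{\rho_k}}.\label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
The first bound is the triangle inequality, and together with~\eqref{eq:minorant} it gives~\eqref{eq:low}. For every $x\in\dom f$,
\[
f(x^{(k+1)})-\Lambda v_k+\frac{\rho_k}{2}v_k^2\le\cF_k(x^{(k+1)})\le\cF_k(x)+\varepsilon_k.
\]
Taking the infimum over the points with $b-Ax=\ts^{(k)}$ gives~\eqref{eq:up1}. Taking it over $X$, where $\|Ax-b+\ts^{(k)}\|=e_k$, gives~\eqref{eq:up2}. From~\eqref{eq:up2} and~\eqref{eq:low}, we obtain $\frac{\rho_k}{2}v_k^2-Mv_k\le\frac{\rho_k}{2}e_k^2+Me_k+G+\varepsilon_k$. This is equivalent to
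\[
\Big(v_k-\frac{M}{\rho_k}\Big)^2\le\Big(e_k+\frac{M}{\rho_k}\Big)^2+\frac{2(G+\varepsilon_k)}{\rho_k},
\]
which implies~\eqref{eq:res}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:s} hold, let $\{x^{(k)}\}$ be generated by Algorithm~\ref{alg}, and let $\cK$ be as in Lemma~\ref{lem:true}.
\begin{itemize}
\item[(a)] We have $b-Ax^{(k)}\to s^*$.
\item[(b)] Let $c<\infty$. Then $\limsup_{\cK\ni k\to\infty}f(x^{(k+1)})\le f^*$, and every accumulation point of $\{x^{(k+1)}\}_{k\in\cK}$ belongs to $X^*$. If $X^*$ is nonempty and bounded, then
\[
\lim_{\cK\ni k\to\infty}\dist(x^{(k+1)},X^*)=0,\qquad\liminf_{k\to\infty}f(x^{(k)})=f^*.
\]
\item[(c)] Suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\omega$ is upper stable, as in the three cases of Proposition~\ref{pr:usc};
\item[(ii)] $c<\infty$, $\liminf_k\eta_k/\eta_{k-1}>1$, and $\bar s$ has an order, as it does whenever $\dom f$ is semialgebraic.
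\end{itemize}
Then $\limsup_kf(x^{(k)})\le f^*$, and every accumulation point of $\{x^{(k)}\}$ belongs to $X^*$. If $X^*$ is nonempty and bounded, then $\dist(x^{(k)},X^*)\to0$ and $f(x^{(k)})\to f^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) It suffices to show that $v_k\to0$. As in~\cite{YYY}, we distinguish two cases. If $\{\pi_k\}$ is bounded, then $u_{k+1}\le\tau u_k$ for all large $k$, so $v_k\le u_{k+1}\to0$. Otherwise $\pi_k\to\infty$. Since $\Delta_k\to0$, we then have $\rho_k\to\infty$, and~\eqref{eq:res} gives $v_k\to0$.

Before proving (b) and (c), we record a consequence of (a). Consider any subsequence of $\{x^{(k)}\}$ along which $\limsup f(x^{(k)})\le f^*$. The function
\[
\Phi(x)\coloneqq\max\{f(x)-f^*,\ \|Ax-b+s^*\|\}
\]
is closed, proper, and convex. It satisfies $\{\Phi\le0\}=X^*$ and tends to zero along the subsequence. Hence all accumulation points of the subsequence lie in $X^*$. If $X^*$ is nonempty and bounded, then all level sets of $\Phi$ are bounded~\cite[Corollary~8.7.1]{Roc}. In that case the subsequence is bounded, its distance to $X^*$ tends to zero, and its objective values tend to $f^*$ by lower semicontinuity. In particular, $\liminf_kf(x^{(k)})<f^*$ is then impossible. It therefore remains to prove only the bounds on the upper limits in (b) and (c).

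(b) For $k\in\cK$, the cap and~\eqref{eq:true} give
\[
\rho_ke_k^2\le\frac{c}{\Delta_k}\,\Delta_k^{4/3}=c\,\Delta_k^{1/3}.
\]
The right-hand side tends to zero, so~\eqref{eq:up2} yields $\limsup_{\cK\ni k\to\infty}f(x^{(k+1)})\le f^*$.

(c) Under (i), the bound follows from~\eqref{eq:up1}, because $\ts^{(k)}\in\cS$, $\ts^{(k)}\to s^*$, and $v_k\to0$. Under (ii), Lemma~\ref{lem:order} and $\Delta_k\ge d_k$ give $\rho_ke_k^2\le c\,e_k^2/d_k=O(d_k)$. Thus~\eqref{eq:up2} yields the bound along the whole sequence.
\end{proof}

\begin{remark}
Parts (a) and (c)(i) allow $c=\infty$. By Remark~\ref{rem:special}, they contain~\cite[Theorem~2]{YYY} and extend it, for the unmodified method, to cases (b) and (c) of Proposition~\ref{pr:usc}. Parts (b) and (c)(ii) use the cap, and they require neither a multiplier nor any continuity of $\omega$.
\end{remark}

\begin{remark}
The set $\cK$ is revealed only in the limit, but the number of revisions can be bounded. Suppose that Step~1 is exact and that $\eta_k\ge1$ is nondecreasing. For $\eta'\ge\eta\ge1$, adding the two optimality inequalities gives $\|\bar s_1(\eta')\|\le\|\bar s_1(\eta)\|$. Then~\eqref{eq:strong} gives
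\[
\|\bar s(\eta')-\bar s(\eta)\|^2\le\|\bar s_2(\eta')\|^2-\|\bar s_2(\eta)\|^2.
\]
Since $\|\bar s_2(\eta')\|\le\|s_2^*\|$ by~\eqref{eq:path}, the center $z^{(l)}$ moves at most $\|s_2^*\|^2d_l^{-4/3}$ times, whatever the shape of $\dom f$.
\end{remark}

With geometric parameters, the cap adjusts itself to the unknown order of the path.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:f} and~\ref{as:s} hold, let $\bar s$ have order $\alpha$, and put $\kappa\coloneqq\min\{\alpha,1\}$. Let $c<\infty$ and, for some $\beta>1$, let
\[
\eta_k=\eta_0\beta^k,\qquad\xi_k=\xi_0\beta^{-k},\qquad\varepsilon_k=O(\beta^{-k}),\qquad\pi_k\ge\pi_0\beta^k.
\]
Then $\rho_k=\Theta(\beta^{\kappa k})$, and
\[
f(x^{(k)})\le f^*+O(\beta^{-\kappa k}),\qquad\|Ax^{(k)}-b+s^*\|=O(\beta^{-\kappa k/2}).
\]
If~\eqref{Ps} has a Lagrange multiplier, then
\begin{equation}\label{eq:rate}
|f(x^{(k)})-f^*|+\|Ax^{(k)}-b+s^*\|=O(\beta^{-\kappa k}).
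\end{equation}
Under Slater's condition, \eqref{eq:rate} holds with $\kappa=1$.
\end{theorem}

\begin{proof}
Put $p_k=\beta^{-\kappa k}$. Then $\bar e(\eta_k)+\xi_k=\Theta(p_k)$, so $e_k=O(p_k)$ and $d_k=O(p_k)$. Lemma~\ref{lem:order} improves the latter to $d_k=\Theta(p_k)$. For $k>l$, we have $\|\ts^{(k)}-\ts^{(l)}\|\le e_k+e_l=O(d_l)$ uniformly in $k$, and this is at most $d_l^{2/3}$ for large $l$. Hence only finitely many centers ever move. By Lemma~\ref{lem:true}, $J_k=\{k\}$ for large $k$, and so $\rho_k=\min\{\pi_k,c/d_k\}=\Theta(1/p_k)$.

Since $\Lambda v_k-\frac{\rho_k}{2}v_k^2\le\Lambda^2/(2\rho_k)$, inequality~\eqref{eq:up2} gives $f(x^{(k+1)})\le f^*+O(p_k)$. Inequality~\eqref{eq:res} gives $v_k=O(\sqrt{p_k})$. If a multiplier exists, we may take $G=0$. Then~\eqref{eq:res} gives $v_k=O(p_k)$, and~\eqref{eq:low} completes the proof of~\eqref{eq:rate}. Under Slater's condition, $\alpha\ge1$ by Proposition~\ref{pr:order}, and $\partial\omega(s^*)\ne\emptyset$ because $s^*\in\ri(\dom\omega)$~\cite[Theorem~23.4]{Roc}.
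\end{proof}

\section{Sharpness of the convergence theorem}
This section shows that both the subsequence in Theorem~\ref{thm:main}(b) and the decreases of the penalty are needed.

Let $Y=[0,1]^3$, and write points of $\R^4$ as $x=(t,y)$ with $y=(y_1,y_2,y_3)$. For a continuous convex function $\phi\colon Y\to[0,1]$ with minimum value $0$, put $K_\phi\coloneqq\{(t,y)\in[0,1]\times Y\colon\phi(y)\le t\}$ and consider
\begin{equation}\label{T}
\mini_{(t,y)\in\R^4}\ y_3+\delta_{K_\phi}(t,y)\qquad\text{subject to}\quad t=0,\quad(y_1,y_2)=(1,0). \tag{$\mathrm{T}_\phi$}
\end{equation}
The constraint $t=0$ has priority and is feasible. Since $K_\phi$ is compact, \eqref{T} satisfies Assumptions~\ref{as:f} and~\ref{as:s}, as well as every hypothesis on the problem in~\cite[Theorem~2]{YYY} other than Slater's condition.

A \emph{query} is a function $q\colon\R^4\to\R$ such that $q(t,y)-\nu y_2^2$ is convex for some $\nu>0$. Its \emph{answer} is the whole set $\argmin_{K_\phi}q$. Steps~1 and~3 are queries for all positive weights, multipliers, and shifts. So are projections onto $\dom f$ and proximal steps for $f$, and any finite convex penalty may be added to a query. A \emph{subproblem method} is a deterministic rule that repeatedly chooses a query, receives the exact answer, and outputs a point of $\R^4$. It learns about $\phi$ only from the answers.

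We construct $\phi$ while the method runs. For $a=(a_0,a_1)\in[0,1]^2$ and a closed interval $I\subset[0,1]$, let
\[
D(a,I)\coloneqq\{y\in Y\colon y_1\le(1-y_3)a_0+y_3a_1,\ y_2\in I\}.
\]
Suppose that queries $q_j$ and componentwise nonincreasing vectors $a^{(j)}\in[0,1]^2$ arrive one at a time, for $j=0,1,\dots$. Start with $I_{-1}=[0,1]$ and $h_0=1$. By strict convexity in $y_2$, all minimizers of $q_j(0,\cdot)$ over $Y$ have the same second coordinate $w_j$. Let $I_j$ be the left or right closed third of $I_{j-1}$, chosen so that $w_j\notin I_j$. Define
\begin{align*}
D_j&\coloneqq D(a^{(j)},I_j),&\phi_j(y)&\coloneqq\max_{0\le l\le j}\frac{h_l}{3}\dist(y,D_l)^2,\\
Z_j&\coloneqq\argmin_{K_{\phi_j}}q_j,&h_{j+1}&\coloneqq\min\Big\{\frac{h_j}{2},\ \min_{(t,y)\in Z_j}t\Big\},
\end{align*}
and return $Z_j$ to the method. Finally, put $\phi=\sup_j\phi_j$, $a^\infty=\lim_ja^{(j)}$, and $\{w\}=\bigcap_jI_j$.

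\begin{lemma}\label{lem:oracle}
All $h_j$ are positive. The function $\phi\colon Y\to[0,1]$ is continuous and convex, and its zero set is $D(a^\infty,\{w\})$. The set $Z_j$ is the correct answer to $q_j$ for $\phi$, and also for every $\phi_l$ with $l\ge j$. If $a_1^\infty>a_0^\infty$, then~\eqref{T} has $X^*=\{(0,a_1^\infty,w,1)\}$ and $f^*=1$. Otherwise $f^*=0$.
\end{lemma}

\begin{proof}
The sets $D_j$ are nonempty, compact, convex, and nested. Assume that $h_0,\dots,h_j>0$, and suppose that $(0,y)\in Z_j$. Then $y\in D_j$. Let $y'\in Y$ and $\zeta\in(0,1]$. Since $\|y'-y\|^2\le3$ and $h_l\le1$, we have $\phi_j(y+\zeta(y'-y))\le\zeta^2$. Hence $(1-\zeta)(0,y)+\zeta(\zeta,y')\in K_{\phi_j}$. Optimality and convexity give
\[
q_j(0,y)\le(1-\zeta)q_j(0,y)+\zeta q_j(\zeta,y'),
\]
that is, $q_j(0,y)\le q_j(\zeta,y')$. Letting $\zeta\to0$ shows that $y$ minimizes $q_j(0,\cdot)$ over $Y$. Thus $y_2=w_j\notin I_j$, which contradicts $y\in D_j$. So $t>0$ on the compact set $Z_j$, and $h_{j+1}>0$.

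The $l$th term in the definition of $\phi_j$ is at most $h_l\le2^{-l}$. Hence $\phi_j\to\phi$ uniformly, and the zero set of $\phi$ is $\bigcap_jD_j=D(a^\infty,\{w\})$. All terms with $l>j$ are at most $h_{j+1}\le\min_{Z_j}t$. Therefore $Z_j\subset K_\phi\subset K_{\phi_l}\subset K_{\phi_j}$ for $l\ge j$, which proves the assertion on the answers.

The set $X$ consists of the points $(0,y)$ for which $y$ maximizes $y_1$ over $D(a^\infty,\{w\})$. If $a_1^\infty>a_0^\infty$, the only maximizer is $(a_1^\infty,w,1)$. Otherwise $(a_0^\infty,w,0)$ is a maximizer. This gives the last assertions.
\end{proof}

By Lemma~\ref{lem:oracle}, the constructed run is the actual run of the method on the single problem~\eqref{T}.

\begin{theorem}\label{thm:nolimit}
For every subproblem method, there is a problem~\eqref{T} on which the last coordinate of the outputs does not converge to $f^*$. In particular, the distance from the outputs to $X^*$ does not tend to zero.
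\end{theorem}

\begin{proof}
We run the construction in phases $i=1,2,\dots$. For odd $i$, use $a^{(j)}=(\frac1{i+1},\frac1i)$, and end the phase after its first output with $y_3>2/3$. For even $i$, use $a^{(j)}=(\frac1i,\frac1{i+1})$, and end the phase after its first output with $y_3<1/3$. These vectors are componentwise nonincreasing.

If an odd phase never ends, then $f^*=1$, while eventually $y_3\le2/3$. If an even phase never ends, then $f^*=0$, while eventually $y_3\ge1/3$. If every phase ends, then $y_3$ does not converge. The last assertion follows because $y_3=f^*$ on $X^*$.
\end{proof}

\begin{remark}\label{rem:consequences}
Theorem~\ref{thm:nolimit} has two further consequences. First, if $y_3=0$ is added to~\eqref{T} as a constraint of third priority, its least possible violation is $f^*$. Thus no subproblem method achieves the analogue of Theorem~\ref{thm:main}(a) for three levels. Second, \cite[Theorem~2]{ACS} asserts convergence of a method with two penalty sequences whose ratio tends to zero, for problems with feasible higher-priority constraints and no recession direction. With exact minimization, that method is a subproblem method, and every problem~\eqref{T} has both properties. So the assertion cannot hold for general convex data without a further hypothesis.
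\end{remark}

For the last result, fix a nondecreasing positive sequence $\eta_k\to\infty$ and a number $\Lambda\ge0$. A \emph{monotone method} is a subproblem method that performs Steps~1 and~3 exactly, and chooses $\rho_k>0$ and $\hl^{(k)}$ from the past answers in any way such that $\rho_{k+1}\ge\rho_k$ and $\|\hl^{(k)}\|\le\Lambda$. With exact minimization, the method of~\cite{YYY} is monotone for every choice of its parameters.

\begin{theorem}\label{thm:monotone}
For every monotone method, there is a problem~\eqref{T} on which no accumulation point of $\{x^{(k)}\}$ is hierarchically optimal.
\end{theorem}

\begin{proof}
Fix an integer $i_0>\Lambda$. We use phases $i=i_0,i_0+1,\dots$, each consisting of at least one whole iteration, and take $a^{(j)}=(0,1/i)$ in phase $i$. Let $j(i)\ge i-i_0$ be the index of the first query of phase $i$, and put $H_i=h_{j(i)}\in(0,1]$. Phase $i$ ends after the first of its iterations $k$ that satisfies
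\begin{equation}\label{eq:threshold}
\min\{\eta_k,\rho_k\}\ge i^8/H_i^2.
\end{equation}

\emph{Case 1: some phase $i$ never ends.} Then $\bar\rho\coloneqq\sup_k\rho_k<\infty$, and the unique solution is $x^*=(0,1/i,w,1)$. By Theorem~\ref{thm:shift}, $\ts^{(k)}\to s^*$. If $x^{(k+1)}\to x^*$ along a subsequence, then $\cF_k(x^{(k+1)})\to1$ along it. For $\zeta\in(0,1)$, the point $x_\zeta=(0,(1-\zeta)/i,w,1-\zeta)$ belongs to $K_\phi$, and
\[
\limsup_{k\to\infty}\cF_k(x_\zeta)\le1-\zeta+\frac{\Lambda\zeta}{i}+\frac{\bar\rho\,\zeta^2}{2i^2}.
\]
Since $\Lambda<i$, the right-hand side is less than $1$ for small $\zeta$. This contradicts the minimality of $x^{(k+1)}$.

\emph{Case 2: every phase ends.} Then $a^\infty=(0,0)$ and $f^*=0$. We show that the last coordinate of $x^{(k)}$ tends to $1$. Let $k$ be an iteration of phase $i+1$. By monotonicity, \eqref{eq:threshold} holds for this $k$. Below, the constants in $O(\cdot)$ depend only on $\Lambda$ and $i_0$.

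Let $(\bar t,\bar y)$ belong to the answer $Z_j$ given in Step~1 of iteration $k$. Comparing it with $(0,\frac1{i+1},w,1)\in K_{\phi_j}$ gives
\begin{equation}\label{eq:compare}
\eta_k\bar t^{\,2}+(1-\bar y_1)^2+\bar y_2^2\le\Big(1-\frac1{i+1}\Big)^2+w^2\le2.
\end{equation}
Write $x^{(k+1)}=(t,y)$. Then $r^{(k)}=(t-\bar t,\,y_1-\bar y_1,\,y_2-\bar y_2)$ has norm at most $\sqrt3$. From $\cF_k(t,y)\le\cF_k(\bar t,\bar y)\le1$, we obtain $\frac{\rho_k}{2}\|r^{(k)}\|^2\le1+\sqrt3\Lambda$. By~\eqref{eq:threshold} and~\eqref{eq:compare}, the numbers $\bar t$, $\|r^{(k)}\|$, and $t$ are therefore $O(H_i\,i^{-4})$.

Both $(\bar t,\bar y)$ and $(t,y)$ lie in $K_\phi$, and $\phi\ge\frac{H_i}{3}\dist(\cdot,D_{j(i)})^2$. Hence $\bar y$ and $y$ are within $O(i^{-2})$ of $D_{j(i)}$. The interval $I_{j(i)}$ contains $w$ and has length at most $3^{i_0-i}=O(i^{-2})$. It follows that
\[
|\bar y_2-w|=O(i^{-2}),\qquad y_1\le\frac{y_3}{i}+O(i^{-2}).
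\]
The first estimate and~\eqref{eq:compare} give $(1-\bar y_1)^2\le(1-\frac1{i+1})^2+O(i^{-2})$. Since $1-\frac1{i+1}\ge\frac12$, this implies $\bar y_1\ge\frac1{i+1}-O(i^{-2})$. The same bound holds for $y_1$, because $|y_1-\bar y_1|\le\|r^{(k)}\|$. The second estimate now yields
\[
y_3\ge\frac{i}{i+1}-O(i^{-1}).
\]
As $k\to\infty$, we have $i\to\infty$, and so $y_3\to1\ne f^*$.
\end{proof}

By Theorem~\ref{thm:main}(b), Algorithm~\ref{alg} with $c<\infty$ has an optimal accumulation point on each of these problems.

\section{Conclusion}
We have analyzed the infeasibility control framework of~\cite{YYY} without Slater's condition. A penalty cap computed from past shifts gives convergence of the violations and, when the solution set is nonempty and bounded, an optimal accumulation point. For semialgebraic domains, and whenever the value function is upper stable, all accumulation points are optimal. In general, no subproblem method converges along the whole sequence, and no monotone method can guarantee even one optimal accumulation point.

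The rates in Theorem~\ref{thm:rate} count outer iterations and use growing penalties. Bounds on the total cost of the subproblems, lower bounds for randomized methods, and a numerical study of the cap are left for future work.

\end{document}
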